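\documentclass[a4paper]{article}

\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{definition}[thm]{Definition}
\newtheorem{corol}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\B}{\bar{\mathbf{B}}}
\newcommand{\eps}{\varepsilon}

\title{Dimension of sets with a given uniform tangent set\\ and Lagrange multiplier rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For every bounded subset $D$ of a Banach space we find the least topological dimension of a closed set admitting $D$ as a uniform tangent set. Apart from two explicitly described cases, it equals one. We also characterize the sets $D$ for which the Lagrange multiplier rule holds with several equality constraints that are not strictly differentiable.
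\end{abstract}

\section{Introduction}

Krastanov and Ribarska \cite{KR17} defined uniform tangent sets as a tool for nonseparation theorems and optimality conditions in infinite dimensions. Bivas, Ribarska and Valkov \cite{BRV} proved that several forms of the definition agree, related it to the Clarke tangent cone and extended the multiplier rule of \cite{KR17}. Later applications can be found in \cite{BKR} and \cite{EM}.

The main theorem of \cite{BRV} says that one can travel in a closed set $S$, with small relative error, along every vector of a uniform tangent set $D$. We ask how large this forces $S$ to be. If $D$ contains many independent directions, must $S$ have large topological dimension?

Section 2 answers this question for all bounded sets $D$ in all Banach spaces. Let $K$ be the closed convex hull of $D\cup\{0\}$. If $\overline{K-K}$ has an interior point, then $S$ has full dimension. If $K$ is a neighbourhood of the origin in a hyperplane, then $S$ contains Lipschitz hypersurfaces. In every other case $S$ can be one-dimensional. For example, the positive part of the unit ball of $\ell_2$ forces infinite dimension, while the unit ball of a subspace of codimension two is a uniform tangent set to a closed set of dimension one. It follows that a nonzero closed convex cone in $\R^n$ with empty interior is the Clarke tangent cone of a one-dimensional set, unless it is a hyperplane and $n\ge3$.

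The closest earlier results known to us are the following. Rockafellar \cite{Rock79} showed that a closed subset of $\R^n$ whose Clarke cone has interior points is epi-Lipschitzian, which settles the first case in finite dimensions. Bressan \cite{Br}, answering a question of Sussmann, found two closed sets in $\R^4$ that meet only at the origin, although the Clarke cone of one is strongly transversal to a Boltyanskii cone of the other. Thus a Clarke cone need not be realized by a continuous surface in the set. Schioppa \cite{Sch} constructed $k$-dimensional normal currents in $\R^{k+2}$ with purely $2$-unrectifiable support, and Wilson \cite{Wi} constructed open maps of the Menger curve onto continua of higher dimension. None of these works addresses the least dimension of a set with prescribed tangents.

Section 3 concerns multipliers. By Lemma 3.2 of \cite{BRV}, uniform tangent sets to an epigraph are insensitive to a \emph{strictly} differentiable perturbation with zero derivative. Halkin's rule \cite{Ha} for convex constraint sets, on the other hand, needs only continuity of the data and differentiability at the solution. We prove that, for two or more equality constraints and apart from a trivial case, Halkin's rule extends to all closed sets with uniform tangent set $D$ if and only if $\overline{K-K}$ has an interior point.

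\section{Uniform tangent sets and dimension}

We work in a real Banach space $X$ with closed unit ball $\B$, and write $d_S$ for the distance to a set $S$. Hyperplanes are closed and pass through the origin. We recall the basic notion of \cite{KR17}.

\begin{definition}\label{def}
A bounded set $D\subset X$ is a uniform tangent set to the closed set $S$ at $x_0\in S$ if to every $\eps>0$ there corresponds $\delta>0$ with the following property. Given $v\in D$ and $x\in S\cap(x_0+\delta\B)$, there is $\lambda>0$ such that $S\cap(x+t(v+\eps\B))\ne\emptyset$ for all $t\in[0,\lambda]$.
\end{definition}

By \cite[Theorem 2.3]{BRV}, the number $\lambda$ can then be chosen to depend on $\eps$ only, and we use this freely. In particular, the Clarke tangent cone $\hat T_S(x_0)$ is the closed convex cone of those $v$ for which $\{v\}$ is a uniform tangent set. Every compact subset of $\hat T_S(x_0)$ is a uniform tangent set, as one sees by taking finite $\eps$-nets. Subsets, positive multiples, finite unions and closed convex hulls of uniform tangent sets are again uniform tangent sets \cite[Proposition 2.4]{BKR}.

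The symbol $\dim$ denotes covering dimension, so that $\dim X=\infty$ when $X$ is infinite-dimensional. We need the following classical facts about a metrizable space $T$; see \cite[Chapters 1, 3 and 4]{En}.
\begin{enumerate}[(D1)]
\item Dimension does not increase on passing to a subspace. If $T$ is covered by a $\sigma$-locally finite family of closed sets of dimension at most $k$, then $\dim T\le k$.
\item For $k\ge0$, we have $\dim T\le k$ if and only if $T$ has a $\sigma$-locally finite base whose members have boundaries of dimension at most $k-1$. The base is countable if $T$ is separable.
\item If $T$ is separable and admits a closed continuous map into $\R$ with compact totally disconnected fibres, then $\dim T\le1$.
\item If $\dim T<d$ and the maps $g:T\to\R^d$, $\rho:T\to(0,\infty)$ are continuous, then there is a continuous $\tilde g:T\to\R^d\setminus\{0\}$ with $|\tilde g-g|\le2\rho$.
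\end{enumerate}
Here (D4) is a form of the extension theorem for maps into spheres: extend $g/|g|$ from $\{|g|\ge\rho\}$ to a map of $T$ into the unit sphere and multiply it by $\max\{|g|,\rho\}$.

We can now state the main result.

\begin{thm}\label{main}
Let $D\subset X$ be a bounded set containing a nonzero vector, and put $K:=\overline{\mathrm{co}}\,(D\cup\{0\})$. In (i) and (ii), let $S$ be any closed set having $D$ as a uniform tangent set at $x_0$, and let $U$ be any neighbourhood of $x_0$.
\begin{enumerate}[(i)]
\item If $\overline{K-K}$ has nonempty interior, then $\dim(S\cap U)=\dim X$.
\item If $K$ is a neighbourhood of $0$ in a hyperplane $Y$, then $S\cap U$ contains the graph of a real Lipschitz function on a ball of $Y$.
\item In all remaining cases there is a closed set $S$ with $\dim S=1$ having $D$ as a uniform tangent set at $0$.
\end{enumerate}
The least dimension of a closed set with uniform tangent set $D$ is $\dim X$ in case (i), $\dim X-1$ in case (ii) and $1$ in case (iii).
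\end{thm}

The proof rests on four lemmas. The first one handles (i) by successive approximation with partitions of unity, in the manner of Michael's selection theorem. We cannot average nearby points of $S$, so we pass to a common upper bound of them with respect to $K$.

\begin{lem}\label{tent}
Let $K\ni0$ be a closed convex uniform tangent set to $S$ at $x_0$, and let $\overline{K-K}$ have nonempty interior. Let $Q\subset\R^d$ be compact and $w:Q\to K$ be continuous. Then for all small $t>0$ there are continuous maps $f_t:Q\to S$ with
$$\max_{p\in Q}\|f_t(p)-x_0-tw(p)\|=o(t)\, .$$
\end{lem}

\begin{proof}
Enlarging $K$ by a positive factor, assume that $\B\subset\overline{K-K}$. Choose $R$ with $K\subset R\B$. Since $(d+1)K$ is a uniform tangent set, there is $\delta_0>0$ such that
\begin{equation}\label{quarter}
d_S(x+\delta v)\le\delta/4\quad\mbox{for }x\in S\cap(x_0+2\delta_0\B),\ v\in(d+1)K,\ 0\le\delta\le\delta_0\, .
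\end{equation}

Suppose that $f:Q\to x_0+\delta_0\B$ is continuous and $d_S\circ f<\delta\le\delta_0$. Cover $Q$ by finitely many nonempty open sets $V_i$, on each of which $f$ oscillates by less than $\delta/8$, so that no point lies in more than $d+1$ of them. Take continuous functions $\mu_i:Q\to[0,1]$, vanishing off $V_i$, with $\max_i\mu_i\equiv1$. Pick $p_i\in V_i$, then $x_i\in S$ with $\|x_i-f(p_i)\|<\delta$, and then $a_i,b_i\in K$ with
$$\|x_i-f(p_i)-\delta(a_i-b_i)\|<\delta/8\, .$$
Put $f^+:=f+\delta\sum_i\mu_ia_i$. Then $\|f^+-f\|\le(d+1)R\delta$. If $\mu_i(p)=1$, the distance from $f^+(p)$ to
$$x_i+\delta\Big(b_i+\sum_{l\ne i}\mu_l(p)a_l\Big)\in x_i+\delta(d+1)K$$
is less than $\delta/4$. Hence $d_S\circ f^+<\delta/2$ by \eqref{quarter}.

Now start from $f=x_0+tw$. Since $K$ is a uniform tangent set, $d_S\circ f<\delta_t$ for some positive $\delta_t=o(t)$. Repeat the above step with $\delta=\delta_t,\delta_t/2,\delta_t/4,\dots$ The total displacement is at most $2(d+1)R\delta_t$, so for small $t$ all iterates take values in $x_0+\delta_0\B$. They converge uniformly to the required map $f_t$.
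\end{proof}

The construction for (iii) uses the device known in signal processing as delta modulation. A Lipschitz signal $s$ is followed by a zigzag $p$ which, at any given time $t$, has only finitely many possible values.

\begin{lem}\label{track}
For every $h>0$ there is a closed set $P_h\subset\R\times[0,1]^2$ such that:
\begin{enumerate}[(a)]
\item for each $(t,s)\in\R\times[0,1]$ there is $p$ with $(t,s,p)\in P_h$;
\item $s-4h\le p\le s$ whenever $(t,s,p)\in P_h$;
\item for each fixed $t$, at most $3+1/h$ values of $p$ occur in points $(t,s,p)\in P_h$;
\item if $(t,s,p)\in P_h$, $s'\in[0,1]$ and $|s'-s|\le t'-t$, then there is $p'$ with $(t',s',p')\in P_h$ and $|p'-p|\le t'-t$.
\end{enumerate}
\end{lem}

\begin{proof}
For $k\in\Z$ and $\sigma=\pm1$, let $R_{k,\sigma}$ be the compact set of all triples $(t,s,q)\in[kh,(k+1)h]\times[0,1]\times\R$ satisfying
$$q-\sigma t\in2h\Z\, ,\qquad -2h\le\sigma(q-s)\le2(t-kh)\, .$$
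Let $P_h$ be the union of the images of these sets under the map $(t,s,q)\mapsto(t,s,\max\{q-2h,0\})$. This union is locally finite, hence closed.

For (a), take $\sigma=1$ and $q\in(t+2h\Z)\cap[s-2h,s]$. Property (b) follows from $|q-s|\le2h$. Property (c) holds because $p=0$ or $p\in[0,1]\cap(\pm t+2h\Z)$.

To prove (d), lift $(t,s,p)$ to a triple in some $R_{k,\sigma}$. Move $(t,s)$ along the segment towards $(t',s')$, and let $q$ move with slope $\sigma$. The slope of $\sigma(q-s)$ lies in $[0,2]$, so the triple stays in $R_{k,\sigma}$ until the time $t=(k+1)h$. At that time both $q-t$ and $q+t$ belong to $2h\Z$. Hence the triple lies in $R_{k+1,\sigma'}$ for a sign $\sigma'$ with $\sigma'(q-s)\le0$, and we continue with this sign. After finitely many steps we reach $(t',s')$, and $q$ has changed by at most $t'-t$.
\end{proof}

The next lemma is the key step. One coordinate serves as time, and one spare coordinate records infinitely many zigzags at widely separated scales. At a fixed time, the spare coordinate determines the others up to a totally disconnected set.

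\begin{lem}\label{model}
Let $C$ be a closed convex cone which lies in a hyperplane and is not a linear subspace. Then there is a closed set $S\ni0$ such that $\dim S\le1$, the set $C\cap\B$ is a uniform tangent set to $S$ at $0$, and $d_C(x)=o(\|x\|)$ as $x\to0$ in $S$.
\end{lem}

\begin{proof}
Let $Y\supset C$ be a hyperplane and fix $b\notin Y$. We write points of $X$ as $y+zb$ with $y\in Y$, $z\in\R$. Choose $a\in C$ with $-a\notin C$. By separation there is $\tau\in X^*$ with $\tau\ge0$ on $C$ and $\tau(a)=1$.

\emph{Step 1: a model space.} Put $N_0:=1$, $c_1:=1$ and, for $j\ge1$,
$$h_j:=\frac1{j^2N_{j-1}}\, ,\qquad N_j:=\Big(3+\frac1{h_j}\Big)N_{j-1}\, ,\qquad c_{j+1}:=\frac{c_j}{jN_j}\, .$$
Then $\sum_{i>j}c_i\le2c_{j+1}$ for $j\ge0$. Also $c_{j+1}\le h_jc_j$ and $N_jc_{j+1}\le1/j$ for $j\ge1$. Let $(n_j)$ be a sequence of positive integers in which each one occurs infinitely often. Define $M$ as the set of all $(t,u,z)\in\R\times[0,1]^{\N}\times[0,2]$ for which there are numbers $p_j$ with
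\begin{equation}\label{code}
z=\sum_{j=1}^\infty c_jp_j\, ,\qquad (t,u_{n_j}/j,p_j)\in P_{h_j}\quad\mbox{for all }j\, .
\end{equation}
The sequences $(p_j)$ range over the compact space $[0,1]^{\N}$, so $M$ is closed.

Fix $t$. By Lemma \ref{track}(c), the sum $\sum_{i\le j}c_ip_i$ has at most $N_j$ possible values. The possible values of $z$ are therefore covered by $N_j$ intervals of length $2c_{j+1}$. As $N_jc_{j+1}\to0$, they form a Lebesgue null set.

Fix $z$ as well. The identity $c_jp_j=z-\sum_{i<j}c_ip_i-\sum_{i>j}c_ip_i$ confines $p_j$ to at most $N_{j-1}$ intervals of length $2c_{j+1}/c_j\le2h_j$. By Lemma \ref{track}(b), $u_{n_j}$ is confined to at most $N_{j-1}$ intervals of length $6jh_j$, whose total length is at most $6/j$. Each $n$ equals $n_j$ for arbitrarily large $j$, so the possible values of $u_n$ form a null set.

It follows that on a connected subset of $M$ with constant $t$, first $z$ and then every $u_n$ is constant. The projection of $M$ to the $t$-axis is a closed map with compact fibres. Hence $\dim M\le1$ by (D3).

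\emph{Step 2: the set $S$.} The metric space $Y$ has a $\sigma$-discrete base. Passing to subfamilies, we obtain discrete families $\mathcal U_n$, $n\in\N$, of open subsets of $Y$ with two properties. Together they contain a base at every point $y\ne0$, and each union $W_n:=\bigcup\mathcal U_n$ misses a neighbourhood of $0$. The functions $\psi_n:=\min\{1,d_{Y\setminus W_n}\}$ on $Y$ are $1$-Lipschitz, and each of them vanishes near $0$. Set
$$\Theta(y+zb):=\big(\tau(y),(\psi_n(y))_{n\in\N},z\big)\, ,\qquad S:=\{y+zb:\ y\in C,\ \Theta(y+zb)\in M\}\, .$$
The set $S$ is closed. By Lemma \ref{track}(b), its points satisfy
$$0\le z\le\sum_jc_j\psi_{n_j}(y)\, .$$
The right-hand side is at most $2\|y\|$, and it is $o(\|y\|)$ as $y\to0$. Thus $d_C(x)=o(\|x\|)$ on $S$, and $y\ne0$ on $S\setminus\{0\}$. By Lemma \ref{track}(a), $0\in S$.

\emph{Step 3: tangency.} Let $\eps\in(0,1)$. Choose an integer $j_0\ge(1+\|a\|)/\eps$ with $(1+\|\tau\|)\sum_{j>j_0}c_j\le\eps$. Then choose $\rho>0$ such that $\psi_{n_1},\dots,\psi_{n_{j_0}}$ vanish on $Y\cap2\rho\B$.

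Take $x=y+zb\in S$ with $\|y\|\le\rho$, together with numbers $p_j$ witnessing \eqref{code} for $\Theta(x)$. Let $v\in C\cap\B$ and $0\le t\le\rho/(1+\|a\|)$. The point $y':=y+t(v+\eps a)$ belongs to $C\cap2\rho\B$, and
$$\eps t\le\tau(y')-\tau(y)\le(1+\|\tau\|)t\, .$$
Moreover, $|\psi_{n_j}(y')-\psi_{n_j}(y)|/j\le\eps t$ for every $j$. For $j\le j_0$ both values are zero, and for $j>j_0$ this follows from the choice of $j_0$. Lemma \ref{track}(d) gives numbers $p_j'$ with
$$(\tau(y'),\psi_{n_j}(y')/j,p'_j)\in P_{h_j}\, ,\qquad|p_j'-p_j|\le(1+\|\tau\|)t\, .$$
For $j\le j_0$ we have $p_j=p_j'=0$ by Lemma \ref{track}(b). So $z':=\sum_jc_jp_j'$ satisfies $|z'-z|\le\eps t$. The point $y'+z'b$ lies in $S$, within $(\|a\|+\|b\|)\eps t$ of $x+tv$. Therefore $C\cap\B$ is a uniform tangent set.

\emph{Step 4: dimension.} We show that $\dim T\le\dim\Theta(T)$ for every $T\subset S\setminus\{0\}$, by induction on $k:=\dim\Theta(T)\le1$. The case $k=-1$ is trivial. Let $k\ge0$, and let $(V_i)$ be a countable base of $\Theta(T)$ with boundaries of dimension at most $k-1$. For each pair $(n,i)$ such that $u_n>0$ on the closure of $V_i$ in $\Theta(T)$, consider the discrete family of open subsets of $T$
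$$G=\{y+zb\in T:\ y\in O,\ \Theta(y+zb)\in V_i\}\, ,\qquad O\in\mathcal U_n\, .$$
These families together form a base of $T$. Indeed, given a point of $T$, we take a small $O\in\mathcal U_n$ containing its component $y$, and then a small $V_i$ which controls $z$ and keeps $u_n$ bounded away from zero.

Let $x=y+zb$ be a boundary point of $G$ in $T$. Then $\Theta(x)\in\overline{V_i}$, so $\psi_n(y)>0$ and $y\in W_n\cap\overline O=O$. Since $x\notin G$, we get $\Theta(x)\in\partial V_i$. By the inductive hypothesis $\dim\partial G\le k-1$, and (D2) yields $\dim T\le k$.

Thus $\dim(S\setminus\{0\})\le1$. As $S\setminus\{0\}$ is a countable union of closed sets, $\dim S\le1$ by (D1).
\end{proof}

By a half-hyperplane we mean a set $\{x:\zeta(x)=0,\ \tau(x)\ge0\}$, where $\zeta,\tau\in X^*$ are linearly independent. In infinite dimensions a set from case (iii) need not lie in a half-hyperplane, but it can be rotated arbitrarily close to one.

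\begin{lem}\label{rotate}
In case (iii) of Theorem \ref{main} there are a half-hyperplane $H$ and a bounded Lipschitz map $J$ from $[1,\infty)$ to the space of bounded linear operators on $X$ such that $J(s)^2=I$ and
$$\sup_{v\in K}d_H(J(s)v)\to0\quad\mbox{as }s\to\infty\, .$$
\end{lem}

\begin{proof}
We first recall a standard fact. Let $(x_k^*)$ be a normalized weak$^*$ null sequence in the dual of a Banach space $E$. Then there are bounded sequences $(e_n)\subset E$ and $(e_n^*)\subset E^*$ with $e_n^*(e_l)=\delta_{nl}$ and $\|e_n^*-x^*_{k_n}\|\to0$ for some subsequence.

To see this, suppose that the pairs with indices $i<n$ are chosen, and let $G$ be the span of these $e_i^*$. If $g_k\in G$ and $\|x_k^*-g_k\|\le c$ along a subsequence, we may assume that $g_k\to g$. Then $\|g\|\le c$ by weak$^*$ lower semicontinuity of the norm, and so $1\le2c$. Hence $\liminf_kd_G(x_k^*)\ge1/2$. For large $k$ the functional $e_n^*:=x_k^*-\sum_{i<n}x_k^*(e_i)e_i^*$ is within $1/n$ of $x_k^*$ and vanishes on the previous $e_i$. Its norm on $\bigcap_{i<n}\ker e_i^*$ equals $d_G(x_k^*)>1/3$. So this intersection contains a vector $e_n$ with $\|e_n\|\le3$ and $e_n^*(e_n)=1$.

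Suppose now that $K$ lies in a hyperplane $Y$. Since (ii) is excluded, there are points of $Y\setminus K$ tending to $0$. Separating them from $K$, we obtain unit functionals $x_k^*\in Y^*$ with $\inf_Kx_k^*\to0$. If this sequence has a nonzero weak$^*$ cluster point, then $K$ lies in a half-hyperplane and we take $J\equiv I$. Otherwise the sequence is weak$^*$ null. Apply the above fact with $E=Y$, extend the $e_n^*$ to $X$ with the same norms, and put
$$\nu:=1\, ,\qquad H:=\{x\in Y:\ e_1^*(x)\ge0\}\, .$$
In this situation $\inf_Ke_n^*\to0$.

Suppose next that the span of $K$ is dense. Since (i) is excluded, separation gives unit functionals $x_k^*\in X^*$ with $\sup_{K-K}|x_k^*|\to0$, and they are weak$^*$ null by density. Apply the above fact with $E=X$ and put
$$\nu:=2\, ,\qquad H:=\{x:\ e_2^*(x)=0,\ e_1^*(x)\ge0\}\, .$$
In this situation $\sup_K|e_n^*|\to0$.

In both situations, for $s=k+\theta$ with $k\in\N$, $\theta\in[0,1]$, and for $1\le i\le\nu$, let
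$$f_i(s):=\cos\frac{\pi\theta}2\;e_{\nu k+i}+\sin\frac{\pi\theta}2\;e_{\nu(k+1)+i}\, ,$$
and define $f_i^*(s)$ by the same formula with $e^*$ in place of $e$. Set
$$J(s)x:=x-\sum_{i=1}^\nu\langle e_i^*-f_i^*(s),x\rangle\,(e_i-f_i(s))\, .$$
This map is bounded and Lipschitz in $s$. We have $J(s)^2=I$ because $\langle e_i^*-f_i^*(s),e_l-f_l(s)\rangle=2\delta_{il}$. Moreover, $e_i^*\circ J(s)=f_i^*(s)$ for $i\le\nu$, and $J(s)Y\subset Y$ in the first situation. The required convergence follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Recall that $K$ is a uniform tangent set whenever $D$ is.

(i) Let $d\le\dim X$ be a positive integer, and let $Q\subset\R^d$ be a simplex with $0$ in its interior. The span of $K$ is dense, so there are an injective affine map $w:Q\to K$ and a continuous affine map $\pi:X\to\R^d$ with $\pi\circ w=\mathrm{id}$. Take $f_t$ from Lemma \ref{tent} and put $g_t(x):=\pi((x-x_0)/t)$. Then $g_t\circ f_t\to\mathrm{id}$ uniformly, and $f_t(Q)\subset S\cap U$ for small $t$. If $\dim(S\cap U)<d$, then by (D4) we can approximate $g_t$ on $S\cap U$ by maps without zeros. This produces continuous maps $Q\to\R^d\setminus\{0\}$ arbitrarily close to the identity, contrary to Brouwer's theorem.

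(ii) After a translation and an equivalent renorming, we may assume that $x_0=0$, that $X=Y\times\R$ with the maximum norm, and that $Y\cap\B$ is a uniform tangent set. Let $\delta>0$ serve as both $\delta$ and $\lambda$ for $\eps=1/2$. We claim that if $(y,z)\in S$ and $\|y\|,|z|,\|y'\|\le\delta/5$, then
\begin{equation}\label{aubin}
(y',z')\in S\ \mbox{ for some $z'$ with }\ |z'-z|\le\|y'-y\|\, .
\end{equation}
Indeed, start from $(y_0,z_0)=(y,z)$ and move repeatedly in the direction $(y'-y_i,0)$. This gives points $(y_i,z_i)\in S\cap\delta\B$ such that $\|y'-y_{i+1}\|$ and $|z_{i+1}-z_i|$ are at most $\|y'-y_i\|/2$. Their limit satisfies \eqref{aubin}.

There is nothing to prove if $S$ is a neighbourhood of $0$. Otherwise choose $r\in(0,\delta/10]$ with $2r\B\subset U$, and a point $(\bar y,\bar z)\in r\B\setminus S$. By \eqref{aubin} there is $(\bar y,z_1)\in S$ with $|z_1|\le r$. Changing the sign of the last coordinate if necessary, assume that $z_1>\bar z$. Take $\rho\in(0,r]$ such that $(\bar y,\bar z)+2\rho\B$ misses $S$. For $\|y-\bar y\|\le\rho$ put
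$$u(y):=\min\{z\ge\bar z:\ (y,z)\in S\}\, .$$
Since $z_1>\bar z+2\rho$, \eqref{aubin} shows that $u$ is well defined and $\bar z+2\rho<u(y)\le z_1+\rho$. Now let $y,y'$ lie in this ball and apply \eqref{aubin} to $(y,u(y))$. The resulting $z'$ exceeds $\bar z$, so $u(y')\le u(y)+\|y'-y\|$. Thus $u$ is Lipschitz, and its graph lies in $S\cap U$.

(iii) Take $H$ and $J$ from Lemma \ref{rotate}, and let $S_0$ be the set given by Lemma \ref{model} for $C=H$. Let $L\ge1$ bound both $\|J(s)\|$ and the Lipschitz constant of $J$. For small $x\ne0$ put
$$J_x:=J\big(\ln\ln(1/\|x\|)\big)\, ,\qquad\Phi(x):=J_xx\, ,$$
and let $\Phi(0):=0$. The map $\Phi$ is continuous near $0$. Let $x',x''$ belong to the ball $B_x:=x+\frac12\|x\|\B$. We have
$$\Phi(x')-\Phi(x'')-J_x(x'-x'')=(J_{x'}-J_x)(x'-x'')+(J_{x'}-J_{x''})x''\, .$$
The derivative of $\ln\ln(1/r)$ is $o(1/r)$ as $r\to0$. Therefore
\begin{equation}\label{slow}
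\|\Phi(x')-\Phi(x'')-J_x(x'-x'')\|\le\theta(\|x\|)\|x'-x''\|\, ,
\end{equation}
where $\theta(r)\to0$ as $r\to0$.

Fix a small $r_1>0$ such that $\theta\le1/(2L)$ on $(0,r_1]$. For $0<\|x\|\le r_1$, the map $J_x\circ\Phi-I$ is $\frac12$-Lipschitz on $B_x$. Hence $\Phi$ is bi-Lipschitz on $B_x$. By the contraction principle, every $p$ with $\|p-\Phi(x)\|\le\|x\|/(4L)$ has a preimage within $2L\|p-\Phi(x)\|$ of $x$.

Define the closed set
$$S:=\{x\in r_1\B:\ \Phi(x)\in S_0\}\, .$$
Every point of $S\setminus\{0\}$ has a neighbourhood in $S$ homeomorphic to a subset of $S_0$. So $\dim S\le1$ by paracompactness and (D1). Furthermore,
\begin{equation}\label{dist}
d_S(x)\le4L\,d_{S_0}(\Phi(x))\quad\mbox{for }\|x\|\le r_1/2\, .
\end{equation}
If $d_{S_0}(\Phi(x))<\|x\|/(4L)$, this follows from the previous paragraph. Otherwise it follows from $0\in S$.

Let $\eps\in(0,1)$. For all sufficiently small $x\ne0$ and all $v\in K$, the vector $J_xv$ is within $\eps$ of a fixed bounded subset of $H$, and that subset is a uniform tangent set to $S_0$ at $0$. Together with \eqref{slow}, this gives $\delta\in(0,r_1/4)$ with the following property: for $v\in K$ and $x\in S$ with $0<\|x\|\le\delta$,
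$$d_{S_0}(\Phi(x+tv))\le d_{S_0}(\Phi(x)+tJ_xv)+\eps t\le3\eps t\quad\mbox{for all small }t>0\, .$$
The bound $3\eps t$ also holds at $x=0$, because $\Phi(tv)=tJ_{tv}v$ for $v\ne0$. By \eqref{dist}, $K$ is a uniform tangent set to $S$ at $0$.

It remains to see that a closed set $S$ with a uniform tangent set containing some $v\ne0$ cannot have dimension zero. We use the Bishop--Phelps argument, as in \cite{Trei83} and \cite[Theorem 2.3]{BRV}. Put $V:=v+\frac12\|v\|\B$, and let $\delta$ correspond to $\eps=\|v\|/2$ in Definition \ref{def}. If $\dim S=0$, there is a set $A$, both open and closed in $S$, with $x_0\in A\subset x_0+\delta\B$. Order $[0,\infty)\times A$ by
$$(t,x)\preceq(t',x')\iff t\le t'\ \mbox{ and }\ x'\in x+(t'-t)V\, .$$
On the pairs above $(0,x_0)$ the first coordinate is bounded, since $A$ is bounded. Every chain of such pairs is therefore a Cauchy net, and its limit is an upper bound for it. By Zorn's lemma there is a maximal pair. As $A$ is open in $S$, this contradicts Definition \ref{def}.

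Finally, the lower bounds in (i) and (ii) are attained by $S=X$ and $S=Y$.
\end{proof}

For the Clarke tangent cone itself we obtain an exact realization.

\begin{corol}\label{clarke}
Let $C\ne\{0\}$ be a closed convex cone which is properly contained in a hyperplane. Then $C=\hat T_S(0)$ for some closed set $S$ with $\dim S=1$.

In $\R^n$, the least dimension of a closed set whose Clarke tangent cone at some point is a given closed convex cone $C\ne\{0\}$ equals $n$ if $C$ has interior points, $n-1$ if $C$ is a hyperplane, and $1$ otherwise.
\end{corol}

\begin{proof}
If $C$ is not a subspace, take $S$ from Lemma \ref{model}. Tangency gives $C\subset\hat T_S(0)$, and the estimate $d_C(x)=o(\|x\|)$ gives the opposite inclusion.

If $C$ is a subspace, choose $a_1,a_2$ linearly independent modulo $C$. Apply Lemma \ref{model} to the cones $C_i:=C+[0,\infty)a_i$ to get sets $S_i$, and put $S:=S_1\cup S_2$. Then $\dim S\le1$, $C\subset\hat T_S(0)$ and $d_{C_1\cup C_2}(x)=o(\|x\|)$ on $S$. Let $v\in\hat T_S(0)$. Test the tangency of $v$ at $0$ and at points $ta_i+o(t)\in S_i$. This shows that $v$, $v+a_1$ and $v+a_2$ all lie in $C_1\cup C_2$, which forces $v\in C$.

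In both cases $\dim S=1$ by Theorem \ref{main}. For the last assertion apply the same theorem to the compact set $D=C\cap\B$, and take $S=C$ in cases (i) and (ii).
\end{proof}

In infinite dimensions the answer depends on $D$, and not only on the cone that $D$ generates. Even the largest possible Clarke cone is compatible with dimension one.

\begin{corol}
Every infinite-dimensional separable Banach space $X$ contains a closed set $S$ with $\dim S=1$ and $\hat T_S(0)=X$.
\end{corol}

\begin{proof}
Following \cite[Lemma 2.9]{BRV}, take $D=\{v_n/n:n\in\N\}$, where $(v_n)$ is dense in the unit sphere. Then $K$ is compact, so case (iii) of Theorem \ref{main} applies. The closed cone $\hat T_S(0)$ contains $D$ and hence equals $X$.
\end{proof}

\section{Lagrange multiplier rule}

We begin with a technical lemma for the hyperplane case, where one-dimensional sets are not available. It shows that a system of two equations can still be perturbed so that its solutions avoid the set. This is the kind of phenomenon discovered by Bressan \cite{Br}; we prove the version needed here.

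\begin{lem}\label{eight}
Let $Y$ be a hyperplane and $A:X\to\R^2$ be a bounded linear map. There are a closed set $S\ni0$ and a continuous map $g:X\to\R^2$ such that $Y\cap\B$ is a uniform tangent set to $S$ at $0$, $g(x)=Ax+O(\|x\|^2)$, and $g$ has no zeros in $S\setminus\{0\}$.
\end{lem}

\begin{proof}
Let $Y=\ker\zeta$, where $\zeta(b)=1$ for some unit vector $b$. The figure eight $\gamma(z):=(\sin z,\sin2z)$ and the curve $\gamma(2z)$, $0\le z\le2\pi$, are regular closed curves of rotation number zero. By the Whitney--Graustein theorem \cite{Wh}, regular closed plane curves with equal rotation numbers are regularly homotopic. So there is a smooth map $\omega:[0,1]\times\R\to\R^2$, $2\pi$-periodic in $z$, with $\partial_z\omega\ne0$, such that $\omega(s,z)=\gamma(z)$ for $s$ near $0$ and $\omega(s,z)=\gamma(2z)$ for $s$ near $1$. Extend it by $\omega(s+k,z):=\omega(s,2^kz)$, $k\in\Z$, and put $e:=\partial_z\omega/|\partial_z\omega|$. For some constant $c$,
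$$|\omega|+|\partial_s\omega|+|\partial_se|\le c\, ,\qquad|\partial_ze|\le c\,2^s\, ,\qquad|\partial_z\omega|\ge2^s/c\, .$$

For $x\ne0$ write $r=\|x\|$, $z=\zeta(x)$ and $s=-3\log_2r$. Define $g(0):=0$ and
$$g(x):=Ax+r^2\omega(s,z)\, ,\qquad\alpha:=\langle g,e\rangle\, ,\qquad\beta:=\langle g,e^\perp\rangle\, ,$$
where $e^\perp$ is $e$ rotated by a right angle. The set
$$S:=\{0\}\cup\{x\ne0:\ |\alpha|+|\beta|\ge r^3\}$$
is closed, and $g\ne0$ on $S\setminus\{0\}$.

Let primes denote one-sided derivatives in a direction $w$ with $\|w\|\le2$. They exist because the norm is convex. For $0<r\le1$ we have, uniformly in $x$ and $w$,
$$g'=\zeta(w)r^2|\partial_z\omega|\,e+O(1)\, ,\qquad e'=O(r^{-3})\, ,\qquad r^2|\partial_z\omega|\ge\frac1{cr}\, .$$
At points where $|\alpha|+|\beta|\le r^3$ we have $|g|\le r^3$, and therefore
\begin{equation}\label{ab}
\alpha'=\zeta(w)r^2|\partial_z\omega|+O(1)\, ,\qquad\beta'=O(1)\, .
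\end{equation}

Let $\eps\in(0,1)$, $v\in Y\cap\B$ and $x\in S\setminus\{0\}$. If $|\alpha|+|\beta|>r^3$, then $x$ is an interior point of $S$. If equality holds, take $w=v\pm\eps b$ with the sign of $\alpha(x)$, either sign being allowed when $\alpha(x)=0$. By \eqref{ab},
$$(|\alpha|+|\beta|-r^3)'\ge\frac{\eps}{cr}-O(1)\, .$$
This is positive when $r$ is below a bound depending only on $\eps$, and then $x+tw\in S$ for all small $t>0$.

Finally, let $x=0$, and suppose that the segment $t(v+[0,\eps]b)$ misses $S$. Then $|\alpha|\le8t^3$ on this segment. For small $t$, \eqref{ab} with $w=b$ shows that $\alpha$ increases along it by at least $\eps t$. These two statements are incompatible when $16t^2<\eps$. So Definition \ref{def} is satisfied.
\end{proof}

We now consider the problem
\begin{equation}\label{problem}
\varphi(x)\to\min\quad\mbox{subject to}\quad g(x)=0\, ,\ \ x\in S\, ,
\end{equation}
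where $S\subset X$ is closed and $\varphi:X\to\R$, $g:X\to\R^m$ are continuous. If $D$ spans a space of dimension at most $m$, multipliers as in (b) below exist by linear algebra, so we exclude this case.

\begin{thm}\label{lagrange}
Let $m\ge2$, let $D\subset X$ be a bounded set containing $m+1$ linearly independent vectors, and put $K:=\overline{\mathrm{co}}\,(D\cup\{0\})$. The following are equivalent.
\begin{enumerate}[(a)]
\item The set $\overline{K-K}$ has nonempty interior.
\item Whenever $\bar x$ is a local solution of a problem \eqref{problem}, the maps $\varphi$ and $g$ are Fr\'echet differentiable at $\bar x$, and $D$ is a uniform tangent set to $S$ at $\bar x$, there is a nonzero pair $(\xi,\eta)\in\R^m\times\{0,1\}$ such that
$$\eta\,\varphi'(\bar x)v+\langle\xi,g'(\bar x)v\rangle\ge0\quad\mbox{for all }v\in D\, .$$
\end{enumerate}
\end{thm}

\begin{proof}
Let $Q\subset\R^m$ be a nondegenerate simplex with vertices $q_0,\dots,q_m$ such that $\sum_iq_i=0$.

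Assume (a), and suppose that no pair $(\xi,\eta)$ exists. Then the convex cone
$$\{(g'(\bar x)v,\ \varphi'(\bar x)v+s):\ v\in[0,\infty)K,\ s\ge0\}$$
lies in no closed half-space, so it is all of $\R^{m+1}$. Choose $v_i\in[0,\infty)K$ with $g'(\bar x)v_i=q_i$ and $\varphi'(\bar x)v_i\le-1$. Let $w$ be the affine map on $Q$ with $w(q_i)=v_i$. Lemma \ref{tent}, applied to a multiple of $K$, gives continuous maps $f_t:Q\to S$ such that, uniformly in $p\in Q$,
$$g(f_t(p))=tp+o(t)\, ,\qquad\varphi(f_t(p))\le\varphi(\bar x)-t+o(t)\, .$$
For small $t$, Brouwer's theorem provides $p$ with $g(f_t(p))=0$. This contradicts the local minimality of $\bar x$.

Now suppose that (a) fails. Take linearly independent $v_0,\dots,v_m\in D$ and bounded linear maps $\varphi:X\to\R$, $A:X\to\R^m$ with $\varphi(v_i)=-1$ and $Av_i=q_i$. If $\eta\ge0$ and $-\eta+\langle\xi,q_i\rangle\ge0$ for all $i$, then summation gives $\eta=0$, and then $\xi=0$. To refute (b) it therefore suffices to find a closed set $S$ having $D$ as a uniform tangent set at $0$, and a continuous map $g(x)=Ax+O(\|x\|^2)$ without zeros in $S\setminus\{0\}$. The origin is then the only feasible point of \eqref{problem}, and $g'(0)=A$.

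In case (ii) of Theorem \ref{main}, apply Lemma \ref{eight} to the first two components of $A$ and leave the others unchanged.

In case (iii), take the one-dimensional set $S$ from Theorem \ref{main}. Since $m\ge2$, (D4) gives a continuous map $\tilde g:S\setminus\{0\}\to\R^m\setminus\{0\}$ with $|\tilde g(x)-Ax|\le2\|x\|^2$. By Tietze's theorem, $(\tilde g(x)-Ax)/\|x\|^2$ extends to a bounded continuous map $u$ on $X\setminus\{0\}$. Put $g(x):=Ax+\|x\|^2u(x)$ and $g(0):=0$.
\end{proof}

In case (iii) a single set $S$ works for all $m\ge2$ and all $A$. The proof also allows $\|x\|^2$ to be replaced by any positive continuous function on $X\setminus\{0\}$ that is $o(\|x\|)$ at the origin. So on this set no order of flatness of the remainder at the solution restores the multiplier rule.

\begin{thebibliography}{99}

\bibitem{BKR} M. Bivas, M. Krastanov, N. Ribarska, On strong tangential transversality, arXiv:1810.01814

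\bibitem{BRV} M. Bivas, N. Ribarska, M. Valkov, Properties of uniform tangent sets and Lagrange multiplier rule, arXiv:1712.01540

\bibitem{Br} A. Bressan, On the intersection of a Clarke cone with a Boltyanskii cone, SIAM J. Control Optim. 45 (2007), 2054--2064

\bibitem{En} R. Engelking, Dimension Theory, North-Holland, Amsterdam (1978)

\bibitem{EM} P. Evgeniev, M. Minkov, The Clarke tangent cone to decomposable sets in Lebesgue spaces, arXiv:2607.03195

\bibitem{Ha} H. Halkin, Implicit functions and optimization problems without continuous differentiability of the data, SIAM J. Control 12 (1974), 229--236

\bibitem{KR17} M. I. Krastanov, N. K. Ribarska, Nonseparation of sets and optimality conditions, SIAM J. Control Optim. 55 (2017), 1598--1618

\bibitem{Rock79} R. T. Rockafellar, Clarke's tangent cones and the boundaries of closed sets in $\R^n$, Nonlinear Anal. 3 (1979), 145--154

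\bibitem{Sch} A. Schioppa, Unrectifiable normal currents in Euclidean spaces, arXiv:1608.01635

\bibitem{Trei83} J. S. Treiman, Characterization of Clarke's tangent and normal cones in finite and infinite dimensions, Nonlinear Anal. 7 (1983), 771--783

\bibitem{Wh} H. Whitney, On regular closed curves in the plane, Compositio Math. 4 (1937), 276--284

\bibitem{Wi} D. C. Wilson, Open mappings of the universal curve onto continuous curves, Trans. Amer. Math. Soc. 168 (1972), 497--515

\end{thebibliography}
\end{document}
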